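\documentclass{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\calP{\mathcal P}
\def\calH{\mathcal H}
\def\calG{\mathcal G}
\def\calY{\mathcal Y}
\def\Vm{\mathcal V_m}
\def\Wm{\mathcal W_m}
\def\tVm{\tilde{\mathcal V}_m}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title[Nonlinear Phaseless Sampling]{Nonlinear Phaseless Sampling in Complex and Vector-Valued Spline Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
W.~Sun characterized the sequences from which $|f|^2$ can be reconstructed linearly for every complex spline $f$ of degree $m$. They need $m+1$ points per knot interval on average. We remove the requirement of linearity. Sun's conditions remain necessary, for any number of knots, exactly when $m\le3$. For $m\ge4$, the rate $\min\{m,m/4+10\}$ suffices to determine the modulus of every complex spline, and generic sequences need rate at least $4$. For splines with values in $\R^r$, where $r\ge3$ and $m\ge7r^2$, the optimal rate is exactly $m+1-m/(2r-3)$. We also give necessary and sufficient conditions for random points to determine the modulus of each given complex spline with probability one. In that model the optimal rate is $2$ in every degree $m\ge2$.
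\end{abstract}

\maketitle

\section{Introduction and Main Results}

This paper is concerned with the number of samples needed to determine the modulus of a complex or vector-valued spline when any method of reconstruction is allowed.

Phase retrieval for frames goes back to Balan, Casazza and Edidin \cite{BCE}. Phaseless sampling of real functions in shift-invariant spaces was developed by Chen, Cheng, Q.~Sun and Wang \cite{CCSW}. For real splines, W.~Sun \cite{Sun21,Sun} described all phaseless sampling sequences. Two points per knot interval are needed on average, whatever the degree.

Less is known for complex splines. Their modulus need not determine them, even up to a phase and conjugation \cite[Example 1.1]{Sun}; see \cite{CCS} for the general complex and vector-valued problem. Chen and Wang \cite{CW} recover complex cardinal splines of degree $m\ge2$, under conditions on the coefficients, from $4m-2$ samples of $|f|$ and $|f'|$ per interval. For the modulus of an arbitrary spline, the closest result is the main theorem of \cite{Sun}, which concerns linear reconstruction (see also \cite{ChenSun}). To recall it we need some notation.

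Fix $m\ge1$, $k\ge2$ and knots $t_0<\dots<t_k$, and put $I_l=(t_{l-1},t_l)$. Let $\calP_n$ be the space of polynomials of degree at most $n$. Let $\Vm$ consist of the real functions in $C^{m-1}[t_0,t_k]$ that agree with an element of $\calP_m$ on each $I_l$. For $f\in\Vm^r$, we write $|f|$ for the pointwise Euclidean norm. The complex spline space $\Wm$ is identified with $\Vm^2$.

\begin{Definition}
Let $E\subset[t_0,t_k]$ be a finite sequence of distinct points. We say that $E$ \emph{determines} $|f|$, for $f\in\Vm^r$, if every $g\in\Vm^r$ with $|g|=|f|$ on $E$ satisfies $|g|=|f|$ on $[t_0,t_k]$. If this holds for all $f$, then $E$ is a \emph{sampling sequence} for $|\Vm^r|^2$. It is a \emph{linear sampling sequence} if there are functions $S_y$ such that $|f|^2=\sum_{y\in E}|f(y)|^2S_y$ for all $f\in\Vm^r$.
\end{Definition}

\begin{Proposition}[{\cite[Theorems 1.3 and 3.1]{Sun}}]\label{prop:Sun}
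The linear sampling sequences for $|\Wm|^2$ are exactly those which satisfy
\begin{align}
\#E&\ge(m+1)k+m,\label{eq:L1}\\
\#(E\cap[t_0,t_j))&\ge(m+1)j,&&0<j\le k,\label{eq:L2}\\
\#(E\cap(t_i,t_k])&\ge(m+1)(k-i),&&0\le i<k,\label{eq:L3}\\
\#(E\cap(t_i,t_j))&\ge(m+1)(j-i)-m,&&0\le i<j\le k.\label{eq:L4}
\end{align}
\end{Proposition}

The same holds for every $r$, because the span of the functions $|f|^2$ does not depend on $r$. The proposition leaves open whether nonlinear reconstruction can work with fewer points. Our first theorem finds the degree from which it can.

\begin{Theorem}\label{thm:low}
Let $r\ge2$.
\begin{enumerate}
\item If $\min\{m,k\}\le2r-1$, then $E$ is a sampling sequence for $|\Vm^r|^2$ if and only if it satisfies \eqref{eq:L1}--\eqref{eq:L4}.
\item If $m\ge2r$ and $k$ is large in terms of $m$ and $r$, then some sampling sequences for $|\Vm^r|^2$ violate \eqref{eq:L1}.
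\end{enumerate}
\end{Theorem}

In particular, we obtain all sampling sequences for complex splines of degree at most three. In higher degree the saving is substantial.

A \emph{window} is a pair $(i,j)$ with $0\le i<j\le k$. Its \emph{length} is $j-i$, and it is \emph{interior} if $0<i<j<k$. Given nonnegative integers $\nu=(\nu_1,\dots,\nu_k)$, put
\[
\nu(i,j)=\nu_{i+1}+\dots+\nu_j,\qquad \Omega_\nu=I_1^{\nu_1}\times\dots\times I_k^{\nu_k}.
\]
The set $\Omega_\nu$ carries Lebesgue measure. For $\rho>0$, consider the condition
\begin{equation}\label{eq:rate}
\nu_1,\nu_k\ge2m+1,\qquad \nu(i,j)\ge\lfloor\rho(j-i)\rfloor\quad(0<i<j<k).
\end{equation}
It can be met with at most $\rho(k-2)+4m+2$ points, by taking $\nu_l=\lfloor\rho(l-1)\rfloor-\lfloor\rho(l-2)\rfloor$ for $1<l<k$.

\begin{Theorem}\label{thm:complex}
Let $m\ge4$ and $\rho=\min\{m,\ m/4+10\}$.
\begin{enumerate}
\item If \eqref{eq:rate} holds, then almost every $E\in\Omega_\nu$ is a sampling sequence for $|\Wm|^2$.
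\item If $\nu(0,k)<4k+2m-3$, then almost every $E\in\Omega_\nu$ fails to be a sampling sequence for $|\Wm|^2$.
\end{enumerate}
\end{Theorem}

In (i) the knots are arbitrary, and one sequence serves all splines without exception. For large $m$ and $k$ it has about a quarter of the points required by \eqref{eq:L1}. For $m=4$ the count drops from $5k+4$ to $4k+10$, which is within five points of the optimum for generic sequences. For $m\ge5$ we do not determine the optimal rate. Example~\ref{ex:30} shows that it is not always $4$.

For $r\ge3$ and large degree, the same method gives the optimal rate among all sequences.

\begin{Theorem}\label{thm:vector}
Let $r\ge3$, $m\ge7r^2$ and
\[
\rho=m+1-\frac{m}{2r-3}.
\]
If \eqref{eq:rate} holds, then almost every $E\in\Omega_\nu$ is a sampling sequence for $|\Vm^r|^2$. Conversely, every sampling sequence for $|\Vm^r|^2$ has at least $\rho(k-2r+4)$ points.
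\end{Theorem}

Dimension counting is a standard tool for generic frames \cite{BCE,CEHV,EL}. For example, $4d-6$ generic real vectors do conjugate phase retrieval in $\C^d$ \cite{EL}. Such a global count suggests the rate $2r$, which Theorem~\ref{thm:vector} shows to be far too small. The reason is that $|f|^2-|g|^2$ can be supported on a few intervals. Our main task is to bound the dimension of the set of these localized differences.

Finally, we let the points be drawn at random for a given spline. Li and Sun \cite{LS} obtained phase retrieval at rate $3$ in this model, for complex generators satisfying a Haar-type condition which excludes B-splines. For the modulus of a complex spline we have a complete answer.

\begin{Theorem}\label{thm:random}
Let $m\ge2$. The following are equivalent.
\begin{enumerate}
\item For every $f\in\Wm$, almost every $E\in\Omega_\nu$ determines $|f|$.
\item The numbers $\nu_l$ satisfy
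\begin{align}
\nu(0,k)&\ge2(k+m),\label{eq:R1}\\
\nu(0,j)&\ge2j+1,&&0<j<k,\label{eq:R2}\\
\nu(i,k)&\ge2(k-i)+1,&&0<i<k,\label{eq:R3}\\
\nu(i,j)&\ge\max\{1,\ 2(j-i-m)+2\},&&0<i<j<k.\label{eq:R4}
\end{align}
\end{enumerate}
\end{Theorem}

The least number of random samples is thus exactly $2(k+m)$. It is attained by $\nu=(m+2,2,\dots,2,m+2)$.

Section 2 contains the proof of Theorem~\ref{thm:low}(i). In Section 3 we estimate the dimension of the localized differences and prove Theorems~\ref{thm:low}(ii), \ref{thm:complex} and \ref{thm:vector}. Section 4 is devoted to Theorem~\ref{thm:random}. Throughout, we use the standard dimension theory of real semialgebraic sets \cite{BCR} and of complex constructible sets.

\section{Phaseless Sampling in Spline Spaces of Low Degree}

We first rewrite the problem in terms of products. Define
\[
\Phi(u,v)=\sum_{n=1}^ru_nv_n,\qquad \Sigma_r=\{\Phi(u,v):\ u,v\in\Vm^r\}.
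\]
Since $|f|^2-|g|^2=\Phi(f+g,f-g)$, a sequence $E$ is a sampling sequence for $|\Vm^r|^2$ if and only if no nonzero element of $\Sigma_r$ vanishes on $E$. The set $\Sigma_r$ is closed under real scalar multiples and lies in
\[
\tVm=\calP_{2m}\oplus\bigoplus_{l=1}^{k-1}\calP_m\,(x-t_l)_+^m,
\]
the space of $C^{m-1}$ splines of degree $2m$.

The next lemma is a classical dual form of Hermite interpolation. It holds over $\R$ and over $\C$.

\begin{Lemma}\label{Lem:Hermite}
Let $s_0<\dots<s_L$ and $e\ge0$. The map
\[
\calP_e^{L+1}\to\calP_{m+e},\qquad (p_l)\mapsto\sum_{l=0}^Lp_l(x)(x-s_l)^m,
\]
is injective if $L(e+1)\le m$ and surjective if $L(e+1)\ge m$.
\end{Lemma}

\begin{proof}
Assign to a linear functional $\phi$ on $\calP_{m+e}$ the polynomial $s\mapsto\phi((\cdot-s)^{m+e})$. This is an isomorphism onto $\calP_{m+e}$. The functional annihilates the range if and only if this polynomial vanishes to order at least $e+1$ at each $s_l$. Hence the rank is $\min\{(L+1)(e+1),m+e+1\}$.
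\end{proof}

For a window $(i,j)$, let $Z_{i,j}\subset\tVm$ consist of the functions $\sum_{l=i}^jp_l(x)(x-t_l)_+^m$ with $p_l\in\calP_m$ and $\sum_{l=i}^jp_l(x)(x-t_l)^m=0$. They vanish outside $(t_i,t_j)$. Lemma~\ref{Lem:Hermite} with $e=m$ gives
\begin{equation}\label{eq:Z}
\dim Z_{i,j}=(m+1)(j-i)-m.
\end{equation}
In particular, $Z_{l-1,l}$ is spanned by
\[
b_l=(x-t_{l-1})_+^m(t_l-x)_+^m\in\Sigma_1.
\]

\begin{Lemma}\label{Lem:few}
Let $r\ge2$. If $h\in\tVm$ has at most $2r-2$ breakpoints, then $h\in\Sigma_r$.
\end{Lemma}

\begin{proof}
A nonzero real polynomial with a real zero has real factors of every degree up to its own. So an element of $\calP_{2m}$ with a real zero is a product of two elements of $\calP_m$.

Group the breakpoints in pairs, adding terms with zero coefficients if necessary. Since $(x-s)_+^m+(-1)^m(s-x)_+^m$ is a polynomial, we can write
\[
h=P+\sum_{n=1}^{r-1}(p_nu_n+q_nv_n),\qquad u_n=(s_n-x)_+^m,\quad v_n=(x-s'_n)_+^m,
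\]
with knots $s_n\le s_n'$, $P\in\calP_{2m}$ and $p_n,q_n\in\calP_m$. As $u_nv_n=0$, for $\tau\ne0$ we have
\begin{equation}\label{eq:pair}
p_nu_n+q_nv_n=(u_n/\tau+q_n)(v_n+\tau p_n)-\tau p_nq_n.
\end{equation}
Apply this with $\tau=1$ for $n\ge2$. It remains to show that $P_1+p_1u_1+q_1v_1\in\Sigma_2$ for every $P_1\in\calP_{2m}$. This is clear if $P_1=0$, so let $P_1\ne0$.

If $p_1q_1\ne0$, choose $\tau\ne0$ such that $P_1-\tau p_1q_1$ has a real zero, and use \eqref{eq:pair}. If $q_1=0\ne p_1$, choose $\tau$ such that $P_1-\tau p_1$ has a real zero, and write the function as $p_1(u_1+\tau)+(P_1-\tau p_1)$. The case $p_1=0\ne q_1$ is symmetric. If $p_1=q_1=0$, write $P_1=P_1(0)+(P_1-P_1(0))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(i)]
We claim that $\Sigma_r=\tVm$. For $k\le2r-1$ this is Lemma~\ref{Lem:few}. Let $m\le2r-1$. Put $a_n=\min\{n-1,\lfloor m/2\rfloor\}$ for $1\le n\le r$, so that the numbers $a_n$ and $m-a_n$ exhaust $\{0,\dots,m\}$. Choose nonzero reals $\gamma_1,\dots,\gamma_r$ with sum zero, and set
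\[
u_n=\gamma_nx^{a_n},\qquad v_n=x^{m-a_n}.
\]
Then $\Phi(u,v)=0$, and the differential of $\Phi$ at $(u,v)$ has range $\sum_{a=0}^mx^a\Vm=\tVm$. By the implicit function theorem, $\Sigma_r$ contains a neighbourhood of $0$ in $\tVm$. The claim follows by scaling.

Thus, if $E$ is a sampling sequence, evaluation on $E$ is injective on $\tVm$ and has a linear left inverse. So $E$ is a linear sampling sequence, and Proposition~\ref{prop:Sun} completes the proof.
\end{proof}

\section{Phaseless Sampling below the Linear Rate}

\subsection{Reduction to Localized Differences}

Fix $r\ge2$. For an interior window $(i,j)$, define the semialgebraic cone
\[
\calH_{i,j}=\{h|_{[t_i,t_j]}:\ h\in\Sigma_r,\ h=0\text{ on }I_i\cup I_{j+1}\}.
\]

\begin{Lemma}\label{Lem:inc}
Let $(i,j)$ be any window and let $\calH\subset\tVm|_{[t_i,t_j]}$ be semialgebraic. Suppose that no element of $\calH$ vanishes identically on any $I_l$ with $i<l\le j$, and that $\dim\calH<\nu(i,j)$. Then, for almost every $E\in\Omega_\nu$, no element of $\calH$ vanishes on $E\cap(t_i,t_j)$.
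\end{Lemma}

\begin{proof}
Each $h\in\calH$ has finitely many zeros. So the pairs consisting of an element $h$ and a $\nu(i,j)$-tuple of its zeros form a semialgebraic set of dimension at most $\dim\calH$. Its projection to $\R^{\nu(i,j)}$ is a null set.
\end{proof}

\begin{Lemma}\label{Lem:red}
Suppose that $\dim\calH_{i,j}\le\rho(j-i)$ for all interior windows, and that \eqref{eq:rate} holds. Then almost every $E\in\Omega_\nu$ is a sampling sequence for $|\Vm^r|^2$.
\end{Lemma}

\begin{proof}
Let $E$ consist of distinct points, and let $h\in\Sigma_r\setminus\{0\}$ vanish on $E$. By \eqref{eq:rate}, $h=0$ on $I_1\cup I_k$. Take a maximal run $I_{i+1},\dots,I_j$ of intervals on none of which $h$ vanishes identically. Then $(i,j)$ is interior and $h|_{[t_i,t_j]}\in\calH_{i,j}$. After normalization in $L^2$, such restrictions form a semialgebraic set of dimension at most $\dim\calH_{i,j}-1<\nu(i,j)$. Apply Lemma~\ref{Lem:inc} to each of the finitely many windows.
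\end{proof}

\subsection{Dimension Estimates}

The aim of this subsection is the following result.

\begin{Theorem}\label{thm:dim}
Let $(i,j)$ be an interior window of length $L$, and put $R=2r$.
\begin{enumerate}
\item $\dim\calH_{i,j}\le\min\{(m+1)L-m,\ R(m+L)\}$.
\item If $r=2$ and $L\ge m$, then $\dim\calH_{i,j}\le4L$.
\item If $R-2\le L\le m$, then
\[
\dim\calH_{i,j}\le RL+\kappa(m+1)(1-1/L).
\]
Here $\kappa=2$ if $r=2$ and $m\le L^4/8$, and $\kappa=R-3$ otherwise.
\end{enumerate}
\end{Theorem}

In this subsection polynomials have complex coefficients, and $y\cdot z=\sum y_nz_n$ is the \emph{bilinear} product. Put $\lambda_l=(x-t_{i+l})^m$ for $0\le l\le L$. By Lemma~\ref{Lem:Hermite}, these polynomials are independent if $L\le m$, and they span $\calP_m$ if $L\ge m$.

We have $|f|^2-|g|^2=F\cdot F$ with $F=(f,\sqrt{-1}\,g)$. For an element of $\calH_{i,j}$, the pieces $F_0,\dots,F_{L+1}\in\calP_m^R$ of $F$ on $I_i,\dots,I_{j+1}$ satisfy
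\begin{equation}\label{eq:X}
F_{l+1}=F_l+c_l\lambda_l\quad(c_l\in\C^R),\qquad F_0\cdot F_0=F_{L+1}\cdot F_{L+1}=0.
\end{equation}
Let $X$ be the complex variety of all solutions of \eqref{eq:X}, and let $H$ be its image under $F\mapsto(F_l\cdot F_l)_{1\le l\le L}$. The real dimension of $\calH_{i,j}$ is at most the complex dimension of $H$.

The group $O(R,\C)$ acts on $X$ and preserves this map. The pointwise stabilizer of a $d$-dimensional subspace $V\subset\C^R$ has dimension $\binom{R-d}2$, since its Lie algebra is the space of alternating forms on $\C^R/V$. So the orbit of a tuple of vectors spanning $V$ has dimension
\begin{equation}\label{eq:orbit}
\binom R2-\binom{R-d}2=dR-\binom{d+1}2.
\end{equation}

Two lemmas are needed. The first is a Wronskian argument of the kind used by Newman and Slater \cite{NS} for powers of polynomials.

\begin{Lemma}\label{Lem:Wr}
If $L\ge2$ and $m>L^4/8$, then the products $\lambda_l\lambda_{l'}$, $0\le l\le l'\le L$, are linearly independent.
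\end{Lemma}

\begin{proof}
Put $n=L+1$. Since $m>L$, the span $S$ of the $\lambda_l$ has dimension $n$. Let $A\subset\calP_{2m}$ be the span of the products, and let $N=\dim A$. The Wronskian of a basis of $A$ is nonzero and has degree at most $N(2m+1-N)$. Its order at a point is the sum of the $N$ distinct orders of vanishing of elements of $A$ there, minus $\binom N2$.

At $t_{i+l}$, the elements of $S$ have $n$ distinct orders, one of which is $m$. So the $n$ orders occurring in $\lambda_lS\subset A$ add up to at least $(n+1)m+\binom{n-1}2$. The other orders in $A$ add up to at least $\binom{N-n}2$. Hence the Wronskian has order at least $(n+1)m+n^2-n+1-nN$ at each of the $n$ knots. Comparing with its degree gives
\[
m\big(n(n+1)-2N\big)\le(N-n)(n^2-n+1-N)\le L^4/4.
\]
If the products were dependent, the left side would be at least $2m$, a contradiction.
\end{proof}

The second lemma is the key estimate. It bounds the freedom that remains once the jumps $c_l$ are fixed.

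\begin{Lemma}\label{Lem:fibre}
Let $L\le m$, $e=\lfloor m/L\rfloor$ and $a=m+1-e$. Fix $c_0,\dots,c_L\in\C^R$, not all zero, and put
\begin{gather*}
D=\sum_lc_l\lambda_l,\qquad\Gamma=(c_l\cdot c_{l'})_{l,l'},\qquad\pi(Y)=(c_l\cdot Y)_{l},\\
\calY=\{Y\in\calP_m^R:\ Y\cdot D=0,\ \ Y\cdot Y=-\tfrac14D\cdot D\}.
\end{gather*}
Then $\dim\pi(\calY)\le(R-3)a+1$, except possibly when $R=4$, $D\cdot D=0$ and $\Gamma\ne0$. In that case $\dim\pi(\calY)\le2a$.
\end{Lemma}

\begin{proof}
Note that $D\ne0$ and $e\ge1$. Let $\Lambda=\{K\in\C[x]^R:K\cdot D=0\}$. For $K\in\Lambda$ we have $\sum_l(c_l\cdot K)\lambda_l=0$. Since $Le\le m$, Lemma~\ref{Lem:Hermite} shows that
\begin{equation}\label{eq:short}
K\in\Lambda,\ \ \deg K<e\quad\Longrightarrow\quad\pi(K)=0.
\end{equation}
By the theory of minimal bases \cite{Forney}, $\Lambda$ has a $\C[x]$-basis $K_1,\dots,K_{R-1}$ such that
\begin{equation}\label{eq:minimal}
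\deg\sum_n\alpha_nK_n=\max_n(\deg\alpha_n+\deg K_n),\qquad\alpha_n\in\C[x].
\end{equation}

Suppose first that two of the $K_n$ have degree less than $e$. By \eqref{eq:short} and \eqref{eq:minimal}, $\pi(Y)$ is then a linear function of at most $R-3$ coordinates $\alpha_n\in\calP_{m-e}$. So $\dim\pi(\calY)\le(R-3)a$. This covers the case $\Gamma=0$. Indeed, the $c_l$ then span an isotropic subspace, so $\Lambda$ contains at least $R/2\ge2$ independent constant vectors, and two of the $K_n$ are constant by \eqref{eq:minimal}.

From now on, $\Gamma\ne0$ and at most one $K_n$ has degree less than $e$. Since $\pi(D)\ne0$, such a $K_n$ is not parallel to $D$ over $\C(x)$. We may therefore number the basis so that $K_1$ is not parallel to $D$ and $\deg K_n\ge e$ for $n\ge2$.

We slice $\calY$ into conics. On $D^\perp\subset\C(x)^R$ the bilinear product has radical contained in $\C(x)D$. Thus it has rank at least $R-2\ge2$, and $K_1$ is not in the radical. It follows that the quadratic form
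\[
K\mapsto(K_1\cdot K_1)(K\cdot K)-(K_1\cdot K)^2
\]
on $D^\perp/\C(x)K_1$ is nonzero. So it does not vanish at $K_2'=K_2+\sum_{n\ge3}\gamma_nK_n$ for suitable constants $\gamma_n\in\C$. In other words, $K_1$ and $K_2'$ span a nondegenerate plane. By \eqref{eq:minimal}, each $Y\in\calY$ has a unique expression
\[
Y=\alpha_1K_1+\alpha_2K_2'+\sum_{n=3}^{R-1}\beta_nK_n,\qquad\alpha\in\calP_m^2,\quad\beta\in\calP_{m-e}^{R-3}.
\]
Completing the square over $\C(x)$ turns $Y\cdot Y=-\frac14D\cdot D$ into
\begin{equation}\label{eq:conic}
q(\alpha-\xi(\beta))=\Delta(\beta),\qquad\Delta(\beta)=-\tfrac14D\cdot D-q'(\beta).
\end{equation}
Here $q$ is a nondegenerate binary form, $\xi$ is linear, and $q'$ is a quadratic form of rank at least $R-4$. Hence $\Delta$ is a nonzero polynomial in $\beta$, unless $R=4$ and $D\cdot D=0$. Fix $\beta$. There are two cases.

(a) $\Delta(\beta)\ne0$. Factor $q$ over a finite extension of $\C(x)$, which is the function field of a compact Riemann surface. Then \eqref{eq:conic} reads $y_1y_2=\Delta(\beta)$, where $\alpha\mapsto(y_1,y_2)$ is an invertible affine map. Since $\alpha\in\calP_m^2$, there is a divisor $B$, independent of $\alpha$, with $\operatorname{div}y_1\ge-B$ and $\operatorname{div}y_2\ge-B$. Hence
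\[
-B\le\operatorname{div}y_1\le B+\operatorname{div}\Delta(\beta).
\]
This leaves finitely many choices of $y_1$ up to a constant factor, and $y_1$ determines $y_2$ and $\alpha$. So the elements of $\calY$ with this $\beta$ form a set of dimension at most $1$.

(b) $\Delta(\beta)=0$. The elements of $\calY$ with this $\beta$ lie on at most two affine lines over $\C(x)$. Take a direction vector $K\in\Lambda$ of such a line, with coprime entries. Two elements of $\calY$ on the line differ by $pK$, where $p$ is a polynomial of degree at most $m-\deg K$. By \eqref{eq:short}, either $\pi(K)=0$ or $p\in\calP_{m-e}$. So the image of these elements under $\pi$ has dimension at most $a$.

The parameter $\beta$ ranges over a space of dimension $(R-3)a$. Thus case (a) contributes a subset of $\pi(\calY)$ of dimension at most $(R-3)a+1$. By induction on $n$, the zeros in $\calP_{m-e}^n$ of a nonzero polynomial in $n$ variables over $\C(x)$ form a set of dimension at most $(n-1)a$. So if $\Delta$ is a nonzero polynomial, case (b) contributes dimension at most $(R-4)a+a$. Otherwise $R=4$ and $D\cdot D=0$, and both contributions are at most $2a$.
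\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
(i) Extension by zero embeds $\calH_{i,j}$ in $Z_{i,j}$, so \eqref{eq:Z} gives the first bound. The second holds because $\Vm|_{[t_i,t_j]}$ has dimension $m+L$.

(ii) After a linear change of coordinates, the form $y\cdot y$ on $\C^4$ is the determinant of a $2\times2$ matrix. A singular polynomial matrix of degree at most $m$ can be written as $wz^t$ with $w\in\calP_s^2$ and $z\in\calP_{m-s}^2$ for some $s$. Allowing for scaling, such matrices form a set of dimension at most $2m+3$. Since $L\ge m$, prescribing $F_0$ and $F_{L+1}$ leaves $4(L-m)$ parameters for the $c_l$. Hence
\[
\dim X\le2(2m+3)+4(L-m)=4L+6.
\]
On the part of $X$ where the values of $F$ span at least three dimensions, all orbits have dimension $6$ by \eqref{eq:orbit}. The image of this part has dimension at most $4L$.

On the remaining part, $F\cdot F$ is a binary quadratic form in two scalar splines. It is therefore a product $uv$ of complex splines with $L+2$ pieces. One factor has first piece zero, and one has last piece zero. Since $L\ge m$, these are $2(m+1)$ independent conditions on $2(m+L+2)$ parameters. So the image has dimension at most $2L+2\le4L$.

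(iii) If all $c_l$ vanish, then $F\cdot F=0$. Otherwise use the notation of Lemma~\ref{Lem:fibre} and put $Y=F_0+D/2$. By \eqref{eq:X}, $Y\in\calY$. We have $F_l=Y+D_l$ with $D_l=\sum_{n<l}c_n\lambda_n-D/2$, so
\[
F_l\cdot F_l=-\tfrac14D\cdot D+2Y\cdot D_l+D_l\cdot D_l
\]
is a linear function of $\Gamma$ and $\pi(Y)$.

If $D\cdot D=0$ and $\Gamma\ne0$, then $m\le L^4/8$ by Lemma~\ref{Lem:Wr}. So in every case Lemma~\ref{Lem:fibre} gives
\[
\dim\pi(\calY)\le\kappa(m-e)+R-2.
\]
The tuples $c=(c_l)$ of rank $d$ form a set of dimension $d(L+1+R-d)$. The group $O(R,\C)$ acts on the pairs $(c,\pi(Y))$ and leaves $\Gamma$ and $\pi(Y)$ unchanged. Subtracting \eqref{eq:orbit}, we see that these tuples contribute a subset of $H$ of dimension at most
\[
d(L+1)-\binom d2+\kappa(m-e)+R-2.
\]
Since $L+1\ge R-1$, this is nondecreasing in $d$ for $d\le R$. At $d=R$ it is at most $RL+\kappa(m-e)$, because $2R-2\le\binom R2$ for $R\ge4$. Finally, $e\ge(m+1)/L-1$ gives $m-e\le(m+1)(1-1/L)$.
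\end{proof}

\subsection{Sampling Rates}

By Lemma~\ref{Lem:red}, each upper bound reduces to estimating $\theta=\dim\calH_{i,j}/L$ for an interior window of length $L$.

\begin{proof}[Proof of Theorem~\ref{thm:low}(ii)]
Let $\rho=m+1-1/(4r)$. By Theorem~\ref{thm:dim}(i), $\theta\le m+1-m/L\le\rho$ if $L\le4rm$, and $\theta\le2r+1/2\le\rho$ otherwise. So there is a sampling sequence with at most $\rho(k-2)+4m+2$ points. For large $k$ it violates \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Put $b=2r-3\ge3$. We begin with the lower bound. An element of $Z_{i,i+b}$ has at most $2r-2$ breakpoints, so $Z_{i,i+b}\subset\Sigma_r$ by Lemma~\ref{Lem:few}. By \eqref{eq:Z}, a sampling sequence has at least $(m+1)b-m=\rho b$ points in each interval $(t_i,t_{i+b})$. Hence it has at least $\rho b\lfloor k/b\rfloor\ge\rho(k-2r+4)$ points.

Next we show that $\theta\le\rho$. By Theorem~\ref{thm:dim}(i), $\theta\le m+1-m/L\le\rho$ for $L\le b$, and $\theta\le4r\le2m/3\le\rho$ for $L>m$. For $b<L\le m$, Theorem~\ref{thm:dim}(iii) gives
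\[
\theta\le b+3+(m+1)\frac{b^2}{(b+1)^2}.
\]
The right side is at most $(m+1)(1-1/b)<\rho$ provided that
\[
m+1\ge\frac{(b+3)\,b\,(b+1)^2}{b^2-b-1}.
\]
This follows from $m\ge7r^2=\frac74(b+3)^2$, because for $b\ge3$
\[
7(b+3)(b^2-b-1)-4b(b+1)^2=3b^3+6b^2-32b-21>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(i)]
If $L=1$ or $L\ge m$, then $\theta\le4\le\rho$ by parts (i) and (ii) of Theorem~\ref{thm:dim}. Let $2\le L\le m$. Part (i) gives $\theta\le m$, and part (iii) gives
\[
\theta\le4+\kappa(m+1)\frac{L-1}{L^2}.
\]
If $\kappa=1$ or $L\ge7$, this is at most $4+(m+1)/4$. Otherwise $2\le L\le6$ and $m\le L^4/8$. Then $0<L^2(8L-8-L^2)\le175$, and
\[
\theta\le\frac m4+\frac92+m\,\frac{8L-8-L^2}{4L^2}\le\frac m4+\frac92+\frac{175}{32}<\frac m4+10.\qedhere
\]
\end{proof}

For the lower bound we use Rado's theorem on independent transversals.

\begin{Proposition}[\cite{Rado}]\label{prop:Rado}
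Let $A_1,\dots,A_N$ be subsets of a finite-dimensional vector space. If, for every $n$, the union of any $n$ of them spans at least $n$ dimensions, then there are linearly independent vectors $a_1\in A_1,\dots,a_N\in A_N$.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(ii)]
If some $\nu_l=0$, then $b_l$ vanishes on $E$. So assume that all $\nu_l\ge1$. We linearize $\Phi$ at its zero
\[
u^0=(1,x),\qquad v^0=(x^m,-x^{m-1}).
\]
With $U=\operatorname{span}\{1,x,x^{m-1},x^m\}$, the range of the differential is
\[
T=\calP_{2m}\oplus\bigoplus_{l=1}^{k-1}U\,(x-t_l)_+^m,\qquad\dim T=4k+2m-3.
\]
Let $T_{i,j}$ consist of the elements of $T$ that vanish outside $[t_i,t_j]$. Since $\nu(0,k)<\dim T$, there is a shortest window $(i,j)$ with $\nu(i,j)<\dim T_{i,j}$. Put $L=j-i$ and $E'=E\cap(t_i,t_j)$.

We claim that evaluation on $E'$ maps $T_{i,j}$ onto $\R^{\nu(i,j)}$ for almost every $E$. Let $J$ be a nonempty subset of $\{i+1,\dots,j\}$. Removing the intervals $I_l$, $l\in J$, leaves maximal shorter windows $(i',j')$. The elements of $T_{i,j}$ that vanish on the removed intervals form the direct sum of the spaces $T_{i',j'}$. So the evaluations at the points of $\bigcup_{l\in J}I_l$ span a space of dimension
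\[
\dim T_{i,j}-\sum\dim T_{i',j'}>\nu(i,j)-\sum\nu(i',j')=\sum_{l\in J}\nu_l.
\]
By Proposition~\ref{prop:Rado}, the evaluations on $E'$ are independent for one $E\in\Omega_\nu$. Minors of the evaluation matrix are polynomials in $E$, and the claim follows. Fix such an $E$. There are two cases.

(a) The window is not interior, or $2L\ge m$. Restrict $\Phi$ to splines whose breakpoints lie in $[t_i,t_j]$. The range $T'$ of its differential consists of the elements of $T$ with such breakpoints. Let $A$ send $h$ to its values on $E'$, together with its polynomial pieces on those of $I_i$, $I_{j+1}$ that exist.

These pieces can be prescribed arbitrarily in $\calP_{2m}$ for $h\in T'$. This is clear if there is at most one. If there are two, it holds because Lemma~\ref{Lem:Hermite} with $e=1$ gives
\[
\sum_{l=i}^jU(x-t_l)^m=\calP_{m+1}+x^{m-1}\calP_{m+1}=\calP_{2m}.
\]
Together with the claim, this shows that $A$ is surjective on $T'$. So $A\circ\Phi$ is a submersion at $(u^0,v^0)$.

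Choose $s\in T_{i,j}\setminus\{0\}$ vanishing on $E'$. Any preimage of $s$ under $d\Phi$ is tangent to the zero set of $A\circ\Phi$. Hence this set contains a curve $(u^\tau,v^\tau)$ with $\Phi(u^\tau,v^\tau)=\tau s+o(\tau)$. For small $\tau\ne0$, this is a nonzero element of $\Sigma_2$ that vanishes on $E'$ and outside $[t_i,t_j]$. So it vanishes on $E$.

(b) The window is interior and $2L<m$. An element of $T_{i,j}$ has the form $\sum_{l=i}^j(p_l+x^{m-1}q_l)(x-t_l)_+^m$, where $p_l,q_l\in\calP_1$ and
\[
\sum_lp_l(x)(x-t_l)^m=-x^{m-1}\sigma,\qquad\sigma=\sum_lq_l(x)(x-t_l)^m.
\]
Thus $\deg\sigma\le2$, and $\sigma$ determines all $p_l$ and $q_l$ by Lemma~\ref{Lem:Hermite}. Hence $L\le\nu(i,j)<\dim T_{i,j}\le3$. The value $L=1$ is excluded by \eqref{eq:Z}. So $L=2$, and $E'$ consists of one point $x_1\in I_{i+1}$ and one point $x_2\in I_{i+2}$. Choose $\alpha$ and $\beta$ so that
\[
u=(x-t_i)_+^m-\alpha(x-t_{i+1})_+^m,\qquad v=(t_{i+2}-x)_+^m-\beta(t_{i+1}-x)_+^m
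\]
satisfy $u(x_2)=v(x_1)=0$. Then $uv\ne0$ vanishes on $E$.
\end{proof}

The next example shows that arithmetic coincidences among the knots can force a rate above $4$. It rests on the identities behind the concurrent diagonals of the regular $30$-gon; see \cite{PR}.

\begin{Example}\label{ex:30}
Let $m=30$ and $\tau=2+\sqrt5$, and let $-\tau,-1,1,\tau$ be consecutive knots. For $s\in\{1,\tau\}$ put
\[
u_s=(x+s)_+^{30}-(x-s)_+^{30},\qquad D_s=(x+s)^{30}-(x-s)^{30}.
\]
The $29$ zeros of $D_s$ are $\sqrt{-1}\,s\tan(6n^\circ)$, $|n|\le14$. Since
\[
\frac{\sin18^\circ}{\sin30^\circ}=\frac{\sin30^\circ}{\sin54^\circ}=\frac{\sin36^\circ}{\sin72^\circ}=\frac{\sqrt5-1}2=\frac{\tau-1}{\tau+1},
\]
we have $\tan\alpha^\circ=\tau\tan\beta^\circ$ for
\[
(\alpha,\beta)=(24,6),\ (42,12),\ (54,18),\ (72,36),\ (78,48),\ (84,66).
\]
So $D_1$ and $D_\tau$ have $13$ common zeros, and $D_s=GQ_s$ with real polynomials $G$ and $Q_s$ of degrees $13$ and $16$. The functions
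\[
p\,(Q_\tau u_1-Q_1u_\tau),\qquad p\in\calP_{14},
\]
form a $15$-dimensional linear space contained in $\Sigma_2$, and they vanish outside $(-\tau,\tau)$. Every sampling sequence for $|\mathcal W_{30}|^2$ therefore has at least $15$ points in $(-\tau,\tau)$. If the knots are repeated with period $2\tau$, the rate is at least $5$.
\end{Example}

\section{Phaseless Sampling at Random Points}

In this section $m\ge2$. For a window of length $L$, put
\[
\delta(i,j)=\begin{cases}
2(k+m)-1,&(i,j)=(0,k),\\
2\max\{L-m,0\}+1,&(i,j)\text{ interior},\\
2L,&\text{otherwise}.
\end{cases}
\]
We write $g\sim f$ if $g=\zeta f$ or $g=\zeta\bar f$ for a constant $\zeta$ with $|\zeta|=1$. The equivalence classes are the orbits of $O(2)$. We first show that the ambiguity in \cite[Example 1.1]{Sun}, which has degree one, is exceptional in higher degree.

\begin{Lemma}\label{Lem:rigid}
For almost every $f\in\Wm$, each $g\in\Wm$ with $|g|=|f|$ on $[t_0,t_k]$ satisfies $g\sim f$.
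\end{Lemma}

\begin{proof}
Fix $0<l<k$. The pieces of $f$ on $I_l$ and $I_{l+1}$ can be written as $(Z\mp a)(x-t_l)^m$, where $a\in\C$ and $Z=X+\sqrt{-1}\,Y$ is a polynomial of degree at most $m$ in $1/(x-t_l)$. The linear map $f\mapsto(a,Z)$ is onto, so we may assume that $a\ne0$. Use primes for the corresponding data of $g$. After rotating $f$ and $g$ we have $a>0$ and $a'\ge0$. Outside a null set, $X$ is nonconstant.

The equalities $|Z\mp a|=|Z'\mp a'|$ give
\[
aX=a'X',\qquad X^2+Y^2+a^2=X'^2+Y'^2+a'^2.
\]
Hence $a'>0$ and
\[
(Y'-Y)(Y'+Y)=(1-a^2/a'^2)(X^2-a'^2).
\]
If $a'\ne a$, the right side is nonzero and has finitely many factorizations up to a scalar. For fixed $a$ and $X$, this confines $Y$ to a semialgebraic set of dimension at most $2<m+1$. So for almost every $f$ we must have $a'=a$, $X'=X$ and $Y'=\pm Y$. That is, $g\sim f$ on $I_l\cup I_{l+1}$.

For almost every $f$, the real and imaginary parts are linearly independent on each knot interval. The elements of $O(2)$ obtained for consecutive $l$ then coincide.
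\end{proof}

The necessity proof uses the mod $2$ degree. Xu \cite{Xu} used it to show that $2d-1$ vectors never do almost-everywhere phase retrieval in $\C^d$, and we apply the same idea to each window.

\begin{proof}[Proof of the necessity in Theorem~\ref{thm:random}]
Assume (i). If $\nu_l=0$, the two splines $(x-t_{l-1})_+^m\pm(t_l-x)_+^m$ have the same modulus outside $I_l$, but not on $I_l$. Hence all $\nu_l\ge1$. It remains to show that $\nu(i,j)>\delta:=\delta(i,j)$ when the window is not interior or has length $L\ge m$. Suppose that $\nu(i,j)\le\delta$ for such a window.

Fix $E\in\Omega_\nu$. Let $\mathcal B$ be the semialgebraic set of those $f\in\Wm$ for which $|g|=|f|$ on $E$ implies $g\sim f$. We claim that $\mathcal B$ is a null set. If not, it has an interior point $f_0$ whose real and imaginary parts are independent on each $I_l$. No nonzero $v\in\Wm$ vanishes on $E$, since $f_0+\tau v\not\sim f_0$ for large $\tau$. Define a manifold $\calG$ of dimension $\delta$ as follows.

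(a) If exactly one of $i=0$ and $j=k$ holds, let $\calG$ consist of the $g\in\Wm$ that equal $f_0$ outside $[t_i,t_j]$. It is a complex affine space of dimension $L$.

(b) If the window is interior, let $\calG$ consist of the $g\in\Wm$ with $g=f_0$ on $[t_0,t_i]$ and $g=\zeta f_0$ on $[t_j,t_k]$ for some $|\zeta|=1$. By Lemma~\ref{Lem:Hermite}, $\calG$ is diffeomorphic to $S^1\times\C^{L-m}$.

(c) If $(i,j)=(0,k)$, let $\calG=\Wm^*/O(2)$, where $\Wm^*$ consists of the splines with independent real and imaginary parts. The action is free.

Let $\Psi:\calG\to\R^{\nu(i,j)}$ send $g$ to the values of $|g|^2$ on $E\cap(t_i,t_j)$. Distinct points of $\calG$ are inequivalent, and they have the same modulus at all other points of $E$. So every point of $\calG$ near $f_0$ is alone in its fibre. By the constant rank theorem, $\Psi$ is an immersion on a nonempty open set of such points. Hence $\nu(i,j)=\delta$, and there is a nonempty open set of regular values with exactly one preimage.

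In cases (a) and (b), $\Psi$ is proper, because evaluation on $E$ is injective on $\Wm$. Its mod $2$ degree is therefore $1$, so it is onto. This is impossible, since its components are nonnegative.

In case (c), let $A$ be the set of squared samples of splines outside $\Wm^*$. These splines are unimodular multiples of real ones. So $A$ is a closed semialgebraic set of dimension at most $k+m\le\delta-2$, and $\R^\delta\setminus A$ is connected. The map $\Psi$ is proper over $\R^\delta\setminus A$, and we reach the same contradiction. This proves the claim.

By the claim and Lemma~\ref{Lem:rigid}, each $E\in\Omega_\nu$ fails to determine $|f|$ for almost every $f$. By Fubini's theorem, this contradicts (i).
\end{proof}

\begin{proof}[Proof of the sufficiency in Theorem~\ref{thm:random}]
Conditions \eqref{eq:R1}--\eqref{eq:R4} give $\nu_l\ge1$ for all $l$. Consequently they give $\nu(i,j)>\delta(i,j)$ for all windows other than interior windows of length one.

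Fix $f\in\Wm$, and suppose that $h=|g|^2-|f|^2\ne0$ vanishes on $E$. Take a maximal run $I_{i+1},\dots,I_j$ of intervals on none of which $h$ vanishes identically. The window $(i,j)$ is not interior of length one, since $h$ would then be a nonzero multiple of $b_j$ on $I_j$ and would have no zero there.

We count the real parameters on which $h|_{[t_i,t_j]}$ depends. If $(i,j)=(0,k)$, then $g$ has $2(k+m)-1$ parameters up to a phase. Otherwise $|g|=|f|$ on each of the one or two adjacent intervals. A complex polynomial is determined by its modulus on a real interval up to a phase and the conjugation of some of its zeros. So on each adjacent interval there are finitely many choices for $g$ up to a phase. One of these phases can be normalized without changing $h$.

With one adjacent interval, $g$ is then determined on $[t_i,t_j]$ by $L$ complex jumps. With two, one phase remains, and the jumps $c_i,\dots,c_j\in\C$ are subject to a prescribed value of $\sum_lc_l(x-t_l)^m$. By Lemma~\ref{Lem:Hermite}, this leaves $\max\{L-m,0\}$ complex parameters.

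In all cases, the possible restrictions $h|_{[t_i,t_j]}$ form a semialgebraic set of dimension at most $\delta(i,j)<\nu(i,j)$. By Lemma~\ref{Lem:inc}, the sequences $E$ for which such an $h$ exists form a null set.
\end{proof}

\end{document}
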